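\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\US}{\mathsf{US}}
\newcommand{\tO}{\widetilde{O}}

\title{Sparse Matrix Multiplication without Support:\\
Exponents $4/3$ and $5/4$ for Structurally Sparse Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the low-bandwidth model, each of $n$ machines sends and receives one $O(\log n)$-bit message per round. Gupta, Suomela and Vahidi showed that a uniformly $d$-sparse part of the product of two uniformly $d$-sparse $n\times n$ matrices can be computed in $O(d^{3/2})$ rounds if the sparsity structure (the \emph{support}) is public. They asked whether the support can be removed.

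We remove it, and lower the exponent, whenever the whole product has at most $d$ nonzeros per row and column before cancellation. Over every semiring, a deterministic algorithm computes such a product in $\tO(d^{4/3})$ rounds, and in $O(d^{4/3})$ rounds if $d=n^{\Omega(1)}$. The exponent is optimal for conventional algorithms, which form all elementary products. Over fields of polynomial size, a randomized algorithm takes $\tO(d^{5/4})$ rounds. For polynomially bounded integers, the same decomposition computes such a product sequentially in $O(nd^{1.367})$ expected time.

When only a sparse part of a denser product is requested, we obtain a randomized $\tO(d^{3/2})$-round algorithm without support, provided that two-hop neighborhoods in the sparsity graph have size $O(d^{3/2})$. Without this condition the question remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multiplying two sparse matrices is a basic step in graph algorithms, multigrid solvers and machine learning, and its cost is usually dominated by data movement~\cite{dinh}. If both factors have $d$ nonzeros per row and column, each row of the product takes up to $d^2$ multiplications. This cannot be avoided when the row has $d^2$ nonzeros. But when the product is as sparse as the factors, almost all intermediate results are merged before they reach the output. We ask:
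\begin{quote}
If we know that $X=AB$ is sparse, but not where any nonzero is, how much communication do we need to compute it?
\end{quote}

We use the low-bandwidth model of \cite{gupta22,gupta25,gsv}, in the following setting:
\begin{itemize}
\item There are $n$ machines, each holding $O(d)$ entries of the $n\times n$ matrices $A$ and $B$.
\item Every row and column of $AB$ has at most $d$ positions that receive a contribution. We call such an instance a \emph{$d$-sparse product}.
\item A machine sends and receives one word per round, and machine $i$ must learn row $i$ of $AB$.
\item There is \emph{no support}: the positions of the nonzeros are not known in advance.
\end{itemize}
For Boolean, min-plus and nonnegative matrices, the second condition just says that $AB$ is uniformly sparse. Over a field, an entry that vanishes by cancellation still counts as a nonzero.

Earlier work in this model studies the more general \emph{masked} problem: $A$ and $B$ are uniformly $d$-sparse, and a uniformly $d$-sparse part of their product is requested. With support, the exponent over fields went from $1.907$~\cite{gupta22} to $1.832$~\cite{gupta25}, and Gupta, Suomela and Vahidi~\cite{gsv} recently reached $3/2$ over all semirings. Both \cite{gupta25} and \cite{gsv} single out the removal of the support as an open problem. Without support, the best published bounds we know of for general semirings are essentially $d^2$ and $dn^{1/3}$~\cite{cdkl}, even for $d$-sparse products.

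We show that a $d$-sparse product can be computed \textbf{\boldmath without support in $\tO(d^{4/3})$ rounds}, deterministically and over any semiring (Theorem~\ref{thm:semiring}). Here $\tO$ hides factors polylogarithmic in $n$; in this result they disappear when $d=n^{\Omega(1)}$. Conventional algorithms need $\Omega(d^{4/3})$ rounds already for publicly known block-diagonal matrices. So for these algorithms the exponent is exactly $4/3$, and neither an irregular structure nor an unknown one increases it.

Over fields we go below the conventional bound, to \textbf{\boldmath $\tO(d^{5/4})$ rounds} with high probability, again without support (Theorem~\ref{thm:field}).

Both algorithms rest on one observation. Write $AB$ as a sum of outer products, and collect those that touch one fixed column $k$. Every row they touch has a nonzero in column $k$ of the product. There are at most $d$ such rows, so all these outer products together touch at most $d^2$ positions. Hence a sample of rows and columns already defines good clusters, and no machine needs a global view to find them.

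The same kind of clustering has two further applications. It computes $d$-sparse products of polynomially bounded integer matrices sequentially in $O(nd^{1.367})$ expected time (Theorem~\ref{thm:ram}). It also solves the masked problem without support in $\tO(dD^{1/3}+D)$ rounds with high probability, if all two-hop neighborhoods in the sparsity graph have at most $D$ nodes (Theorem~\ref{thm:mask}). For $D=O(d^{3/2})$ this matches the exponent of \cite{gsv} for every $n$, whereas the $dn^{1/3}$ bound does so only for $n=O(d^{3/2})$.

\paragraph{Open questions for future work.}
We do not settle the question of \cite{gsv} for all masked instances. The remaining case is that of large two-hop neighborhoods, where our clusters give too little reuse. We also do not handle products that are sparse only because of cancellation. Finally, can $d$-sparse products over fields reach the current dense exponent $10/9$?

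\paragraph{Overview of prior work and the new results.}
Table~\ref{tab:results} compares the distributed bounds. Sequentially, Gustavson's algorithm~\cite{gustavson} takes $O(nd^2)$ time. Bounds in terms of the total number of nonzeros~\cite{ap,abfk,anv} currently reach $O((nd)^{1.3333})$ for nonnegative integers, which is superlinear in $n$. Dense methods remain faster than our field and sequential algorithms when $d$ is close to $n$.

Several of our ingredients are known. The split into small and large outer products is from \cite{yz,ap}. Hitting large neighborhoods by sampling is standard~\cite{acim}, and Cohen~\cite{cohen} used random labels to predict the structure of sparse products. Our load balancing follows \cite{cdkl}, and Lemma~\ref{lem:small} adapts the algorithm of \cite{gsv}. The new ingredient is the decomposition in Lemma~\ref{lem:cluster}.

\begin{table}[!ht]
\centering
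\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Result & Needs support & Semirings & Fields\\
\midrule
Trivial & no & $d^2$ & $d^2$\\
Dense multiplication~\cite{ckklps,openai} & no & $n^{4/3}$ & $n^{10/9+\varepsilon}$\\
Sparse multiplication~\cite{cdkl} & no & $dn^{1/3}$ & $dn^{1/3}$\\
Gupta et al.\ (2022)~\cite{gupta22} & yes & $d^{1.927}$ & $d^{1.907}$\\
Gupta et al.\ (2025)~\cite{gupta25} & yes & $d^{1.867}$ & $d^{1.832}$\\
Gupta, Suomela and Vahidi~\cite{gsv} & yes & $d^{3/2}$ & $d^{3/2}$\\
\midrule
\textbf{This work} ($d$-sparse products) & \textbf{no} & $\boldsymbol{d^{4/3}}$ & $\boldsymbol{d^{5/4}}$ (randomized)\\
\bottomrule
\end{tabular}
\caption{Round complexity when both factors and the pattern of their product are uniformly $d$-sparse, ignoring polylogarithmic factors. The earlier algorithms also solve the masked problem.}
\label{tab:results}
\end{table}

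\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Problem Definitions}

\subparagraph{Communication.}
The machines $1,\dots,n$ work in synchronous rounds. In a round, a machine sends at most one and receives at most one message of $O(\log n)$ bits. Local computation is free. ``With high probability'' means with probability $1-n^{-c}$ for an arbitrary constant $c$.

\subparagraph{Problem.}
Let $I,J,K$ be disjoint copies of $[n]=\{1,\dots,n\}$. We index $A$ by $I\times J$ and $B$ by $J\times K$, and call the elements of $I$, $J$, $K$ \emph{rows}, \emph{middle indices} and \emph{columns}. The input is a list of entries with their positions; unlisted entries are zero. The sets of listed positions are $\bar A$ and $\bar B$. For $j\in J$, put
\[
I_j=\{i:(i,j)\in\bar A\},\qquad K_j=\{k:(j,k)\in\bar B\},\qquad N_j=I_j\cup K_j .
\]
If $(i,k)\in I_j\times K_j$, then $j$ is a \emph{witness} of $(i,k)$ and $A_{ij}B_{jk}$ is an \emph{elementary product}. The \emph{pattern} of the product is
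\[
\bar P=\bigcup_{j\in J} I_j\times K_j .
\]
As in \cite{gupta25,gsv}, a set of positions is in $\US(d)$ if it has at most $d$ positions in every row and column, where $d\in[n]$. The instance is a \emph{$d$-sparse product} if $\bar P\in\US(d)$.

We work over a semiring in which the entries, the elementary products and their partial sums fit in $O(\log n)$ bits. Fields are assumed to have size $n^{O(1)}$.

\subparagraph{Input and output distribution.}
Each machine knows $n$, $d$ and $O(d)$ input entries, and knows nothing about the entries of the others. At the end, machine $i$ holds $X_{ik}$ for all $(i,k)\in\bar P$.

\subsection{Observations and Toolbox}

\begin{observation}\label{obs:degree}
In a $d$-sparse product, if $I_j$ and $K_j$ are both nonempty, then $|I_j|,|K_j|\le d$. Deleting input entries leaves a $d$-sparse product.
\end{observation}
\begin{proof}
We have $I_j\times K_j\subseteq\bar P$, and deletions can only shrink $\bar P$.
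\end{proof}

Without support we cannot precompute a routing schedule from the instance. We route by sorting instead, as is common in massively parallel algorithms~\cite{gsz}. Fix a load parameter $L\le n^{O(1)}$. A \emph{table} is an array of $O(\log n)$-bit records with $O(L)$ consecutive cells on each machine. Cells may be empty.

\begin{lemma}[table operations]\label{lem:table}
Each of the following operations takes $O(L\log n)$ rounds deterministically, and $O(L)$ rounds if $L\ge n^\varepsilon$ for a constant $\varepsilon>0$.
\begin{enumerate}
\item \emph{Sort} a table.
\item \emph{Group} by a key: number the records of each key in a given order, and attach to each record the count or sum for its key.
\item \emph{Expand} each record into a prescribed number of numbered copies, $O(nL)$ in total.
\item \emph{Deliver} each record to the machine it names, with $O(L)$ records per recipient.
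\item \emph{Join} two tables: form all pairs of records with equal keys, if there are $O(nL)$ such pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
A fixed permutation of the cells takes $O(L)$ rounds, by edge coloring~\cite[Lemma~5]{rect}.

\emph{Sort.} Take a sorting network of depth $O(\log n)$ on $n$ wires~\cite{aks}. Replace each comparator by a step in which two machines exchange their cells and keep the lower and the upper half. This sorts the table~\cite[Section~5.3.4]{knuth} in $O(L\log n)$ rounds.

For $L\ge n^\varepsilon$ we use Columnsort~\cite{leighton}. If $s\mid r$ and $r\ge2s^2$, it sorts $rs$ cells using fixed permutations and four stages, each of which sorts fixed disjoint sets of $r$ cells. Pad the table to $N=2^a$ cells and take $s=2^{\lfloor(a-1)/3\rfloor}$, so that $r=N/s\le2N^{2/3}$. After $t$ levels of recursion we have $4^t$ stages on sets of at most $8N^{(2/3)^t}$ cells. For a constant $t$ this size is $O(L)$. Each stage then moves every set to one machine by a fixed permutation and sorts it there.

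\emph{Group.} Prefix sums for an associative operation take $O(\log n)$ rounds: each machine combines its own cells, and in step $t$ machine $x$ sends its running value to machine $x+2^t$. Grouping is a sort followed by forward and backward prefix sums that restart at each new key.

\emph{Expand and deliver.} Create a blank record for each cell of the target table. Give each real record an interval of target cells: by prefix sums when expanding, and by grouping on the recipient when delivering. Drop records with empty intervals. Sort so that each real record immediately precedes the blanks of its interval, and copy it onto them by a prefix computation. Delete the originals and sort the blanks back to their own cells.

\emph{Join.} Suppose a key has $a$ records in the first table and $b$ in the second. Expand the $x$th record of the first table into copies labeled $(x,1),\dots,(x,b)$, and the $y$th record of the second into copies labeled $(1,y),\dots,(a,y)$. Sort by key and label, and merge equal neighbors.
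\end{proof}

The size of a result can be counted before it is built. So our randomized algorithms can abort on an unlucky sample without violating the bandwidth limit.

A \emph{task} is a set of input records together with a rule that determines its output records. A task may have far more outputs than one machine can send. As in \cite{cdkl}, we handle this by duplication.

\begin{lemma}[tasks]\label{lem:tasks}
Suppose a table lists the inputs of $O(n)$ tasks, each with $O(L)$ input records, and the tasks have $O(nL)$ outputs in total. Then the table of all outputs can be built with $O(1)$ table operations.
\end{lemma}
\begin{proof}
Number the tasks and deliver $O(1)$ of them to each machine. The machine holding task $\tau$ computes its number $o_\tau$ of outputs. Make $\lceil o_\tau/L\rceil$ copies of the task, with its input. There are $O(n)$ copies in total, so we can again deliver $O(1)$ to each machine. Copy $r$ emits the outputs whose lexicographic ranks lie in $((r-1)L,rL]$.
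\end{proof}

By bundling tasks and increasing $L$, the lemma also handles $\tO(n)$ tasks with $\tO(L)$ inputs each and $\tO(nL)$ outputs in total, in $\tO(L)$ rounds.

\section{Fast Multiplication without Support}\label{sec:semiring}

\begin{theorem}\label{thm:semiring}
There is a deterministic algorithm that computes any $d$-sparse product over a semiring, without support, in $O(d^{4/3}\log n+\log^2n)$ rounds. If $d\ge n^\varepsilon$ for a constant $\varepsilon>0$, it takes $O(d^{4/3})$ rounds.
\end{theorem}

\subsection{Overview}

Let $m$ be the power of two with $d^{2/3}\le m<2d^{2/3}$, and set $L=m^2$. Then $L=\Theta(d^{4/3})$, $d\le L$ and $d^2\le m^3$.

\paragraph{Step 1.~Cluster the middle indices.}
Select $O(n/m)$ rows and columns as \emph{landmarks}. Each middle index $j$ with a landmark in $N_j$ joins a cluster of that landmark. We get $O(n/m)$ clusters of at most $m$ indices, and each cluster contributes to at most $d^2$ positions.

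\paragraph{Step 2.~Multiply within the clusters.}
Split each cluster into a grid of $O(m)$ tiles with $O(L)$ entries each. Each tile adds up its own products before sending anything. In total, $O(nd^2/m)=O(nL)$ partial sums are sent.

\paragraph{Step 3.~Form the remaining products.}
Large sets $N_j$ rarely miss all landmarks. The unclustered indices have only $O(nm^2)=O(nL)$ elementary products, and we form these one by one.

\subsection{Proof of Theorem~\ref{thm:semiring}}

\subsubsection{Step 1.~Cluster the middle indices.}

Group the entries by middle index, and delete those for which $I_j$ or $K_j$ is empty. By Observation~\ref{obs:degree}, at most $2d$ entries remain for each $j$. Deliver a copy of them to machine $j$.

We choose the landmarks by the method of conditional expectations, in the distributed form used in \cite{cps}.

\begin{lemma}[landmarks]\label{lem:landmarks}
In $O(\log^2n)$ rounds, the machines can deterministically agree on a set $R\subseteq I\cup K$ such that
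\[
|R|\le 3n/m\qquad\text{and}\qquad W:=\sum_{j:\,N_j\cap R=\emptyset}|I_j|\,|K_j|\le3nm^2 .
\]
\end{lemma}
\begin{proof}
Embed $I\cup K$ in the field with $2^b$ elements, where $b=\lceil\log_2 2n\rceil$, and fix a subset $F$ of this field of size $2^b/m$. Let $h$ be a uniformly random polynomial of degree at most $3$, and let $R=\{v\in I\cup K:h(v)\in F\}$. The events $v\in R$ are $4$-wise independent and have probability $1/m$.

Fix $j$ with $N_j\ne\emptyset$, and let $Z=|N_j\cap R|$ and $\mu=|N_j|/m$. By $4$-wise independence, $\mathbb E(Z-\mu)^4\le\mu+3\mu^2$. For $\mu\ge1$, Markov's inequality gives
\[
\Pr[Z=0]\le(\mu+3\mu^2)/\mu^4\le4/\mu^2 ,
\]
and the bound $4/\mu^2$ is trivial for $\mu<1$. As $|I_j||K_j|\le|N_j|^2/4$, index $j$ contributes at most $m^2$ to $\mathbb EW$. Therefore $\Phi=m^3|R|+W$ has expectation at most $3nm^2$. Any $h$ with $\Phi\le3nm^2$ satisfies both claims.

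Write $\Phi=\sum_j\Phi_j$, where $\Phi_j$ accounts for the $j$th row, the $j$th column and the middle index $j$. Machine $j$ can evaluate $\Phi_j$ for any $h$. We fix the $4b$ bits of $h$ in order. For both values of the next bit, machine $j$ sums $\Phi_j$ over all completions. These sums have $O(\log n)$ bits, so all machines learn the two totals in $O(\log n)$ rounds. They choose the value with the smaller total, preferring $0$ in a tie. This never increases the conditional expectation of $\Phi$.
\end{proof}

Each $j$ with $N_j\cap R\ne\emptyset$ picks its smallest landmark. Group these indices by landmark, and cut each group into \emph{clusters} of $m$ indices, allowing the last one to be smaller. There are at most $n/m+|R|\le4n/m$ clusters.

For a cluster $C$, let $Q_C=\bigcup_{j\in C}I_j\times K_j$. The next lemma is the core of the algorithm. It holds for any set of middle indices with a common landmark.

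\begin{lemma}[clusters have small outputs]\label{lem:cluster}
If the landmark of $C$ is a column, then $Q_C$ meets at most $d$ rows. If it is a row, then $Q_C$ meets at most $d$ columns. In both cases $|Q_C|\le d^2$.
\end{lemma}
\begin{proof}
Let the landmark be a column $k^*$; the other case is symmetric. For $j\in C$ we have $k^*\in K_j$, so $(i,k^*)\in\bar P$ for every $i\in I_j$. Column $k^*$ of $\bar P$ has at most $d$ positions, and hence $|\bigcup_{j\in C}I_j|\le d$. Each of these rows has at most $d$ positions in $\bar P\supseteq Q_C$.
\end{proof}

\subsubsection{Step 2.~Multiply within the clusters.}

Sort the entries $A_{ij}$ with $j\in C$ by row, and cut the list into \emph{blocks} of $L$ entries, the last possibly shorter. Do the same for the entries $B_{jk}$ with $j\in C$, sorted by column. A \emph{tile} consists of an $A$-block and a $B$-block of the same cluster. We state the properties of tiles for general parameters, as we reuse them later.

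\begin{lemma}[tiles]\label{lem:tiles}
Let $|C|\le m\le L$, and let $|I_j|,|K_j|\le\delta$ for all $j\in C$. Then $C$ has at most $(m\delta/L+1)^2$ tiles. Exactly one tile contains both factors of a given elementary product of $C$. Each row and column occurs in at most two blocks, so at most four tiles contribute to a given position.
\end{lemma}
\begin{proof}
Both lists have at most $m\delta$ entries, and each entry is in one block. This gives the first two claims. A row or column has at most $m\le L$ entries in its list, and they are consecutive. This gives the third.
\end{proof}

\begin{lemma}\label{lem:clustered}
With $O(1)$ table operations we can build a table of partial sums that includes every elementary product of a clustered index exactly once.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tiles} with $\delta=d$. Since $md/L=d/m\le\sqrt m$, each cluster has at most $4m$ tiles. So there are at most $16n$ tiles.

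A join labels each entry with its cluster, and grouping labels it with its block. Joining the lists of $A$-blocks and $B$-blocks on the cluster lists the tiles. Joining the tiles with the entries on the block lists the input of each tile, which has at most $2L$ records.

Each tile is a task that outputs one partial sum for every position to which it contributes. By Lemmas~\ref{lem:cluster} and~\ref{lem:tiles}, the number of outputs is at most
\[
4\sum_C|Q_C|\le 16nd^2/m\le16nL .
\]
Now apply Lemma~\ref{lem:tasks}.
\end{proof}

\subsubsection{Step 3.~Form the remaining products.}

Join the unclustered entries of $A$ and $B$ on the middle index, and multiply each pair. By Lemma~\ref{lem:landmarks} there are $W\le3nL$ pairs. Add these products to the table of Lemma~\ref{lem:clustered} and sum by position. Keep one record per position $(i,k)$ and deliver it to machine $i$, which receives at most $d$ records.

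\begin{proof}[Proof of Theorem~\ref{thm:semiring}]
Every elementary product is counted exactly once, in Step~2 or in Step~3. Apart from Lemma~\ref{lem:landmarks}, we used $O(1)$ table operations with $L=\Theta(d^{4/3})$. Both bounds follow from Lemma~\ref{lem:table}.
\end{proof}

\subsection{Optimality for Conventional Algorithms}

Call an algorithm \emph{conventional} if matrix values travel only as input entries or as partial sums of single output entries, $O(1)$ per message, and every elementary product is formed by a machine that holds both factors and is then added into its output. The following is the standard argument of \cite{itt}, applied to a block-diagonal instance.

\begin{observation}\label{obs:lower}
For all sufficiently large $d\le n$, conventional algorithms need $\Omega(d^{4/3})$ rounds for $d$-sparse products, even with support.
\end{observation}
\begin{proof}
Let $A$ and $B$ consist of $\lfloor n/d\rfloor$ dense $d\times d$ diagonal blocks. There are at least $nd^2/2$ elementary products. In $T$ rounds, a machine sees at most $s=O(T+d)$ input entries and contributes to at most $s$ positions. By the Loomis--Whitney inequality, a set of triples whose three two-coordinate projections have size at most $s$ has size at most $s^{3/2}$. Hence $ns^{3/2}\ge nd^2/2$.
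\end{proof}

\section{Faster Multiplication over Fields}\label{sec:field}

\begin{theorem}\label{thm:field}
There is a randomized algorithm that, with high probability, computes any $d$-sparse product over a field of size $n^{O(1)}$, without support, in $\tO(d^{5/4})$ rounds.
\end{theorem}

\subsection{Overview}

Two costs in Section~\ref{sec:semiring} reach $d^{4/3}$: the products of the unclustered indices, and the inputs of the tiles when $|N_j|$ is close to $d$. We split the middle indices into three classes and compute their contributions separately.

\paragraph{Small indices: $|N_j|\le d^{3/4}$.}
We cluster the output positions, as in \cite{gsv}. In place of rectangles computed from the support, we use the rectangles $I_u\times K_u$ of sampled middle indices $u$.

\paragraph{Medium indices: $d^{3/4}<|N_j|\le d^{7/8}$.}
We use landmarks and tiles, with fewer landmarks than before.

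\paragraph{Large indices: $|N_j|>d^{7/8}$.}
We use landmarks, and turn each cluster into a few dense products.

\subsection{Proof of Theorem~\ref{thm:field}}

\subsubsection{Small indices.}

In the next lemma, each middle index skips the positions that a sampled rectangle covers. A similar use of stored rectangles appears in \cite{lw}. The lemma holds over any semiring.

\begin{lemma}\label{lem:small}
Consider a $d$-sparse product with $|N_j|\le\delta$ for all $j$, and let $L=\lceil\delta\sqrt d\,\rceil$. With high probability, in $\tO(L)$ rounds we can build a table of $\tO(nL)$ partial sums that includes every elementary product exactly once.
\end{lemma}
\begin{proof}
The \emph{degree} of $v\in I\cup K$ is the number of $j$ with $v\in N_j$. The degrees sum to at most $n\delta$. The \emph{level} of $(i,k)\in\bar P$ is the least $\lambda\in\{1,2,4,\dots\}$ such that $i$ and $k$ both have degree at most $\lambda\sqrt d$. All levels are at most $2n$. We process them one at a time. At level $\lambda$ we ignore all rows and columns of degree above $\lambda\sqrt d$, which changes no output of this level.

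For $\lambda=1$, at most $n\sqrt d$ entries of $A$ remain, and each is in at most $\delta$ elementary products. One join forms all these products.

Let $\lambda\ge2$. Every position of this level has a row or column of degree above $\lambda\sqrt d/2$. There are at most $2n\delta/(\lambda\sqrt d)$ such rows and columns, each with at most $d$ positions. So
\begin{equation}\label{eq:level}
\text{there are at most $2nL/\lambda$ positions of level $\lambda$.}
\end{equation}

\paragraph{Finding the clusters.}
Sample each middle index independently with probability $1/\lambda$. For a row or column $v$, let $S_v$ be the set of sampled $u$ with $v\in N_u$. The \emph{owner} of a position $(i,k)$ of level $\lambda$ is its smallest sampled witness, $\min(S_i\cap S_k)$, if one exists. By Chernoff and union bounds, with high probability:
\begin{itemize}
\item $\tO(n/\lambda)$ indices are sampled;
\item $|S_v|=\tO(\sqrt d)$ for every remaining $v$;
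\item every position of level $\lambda$ without an owner has $O(\lambda\log n)$ witnesses.
\end{itemize}

Create a task for each $j$. Its input consists of the entries with middle index $j$ and, for each remaining $v\in N_j$, the degree of $v$ and the set $S_v$. These are $\tO(L)$ records, and joins list them. The task can determine which positions of $I_j\times K_j$ have level $\lambda$, and their owners. For such a position $(i,k)$, it outputs $A_{ij}B_{jk}$ if there is no owner, and the record $(j,i,k)$ if $j$ is the owner. By \eqref{eq:level} there are $\tO(nL)$ outputs, so Lemma~\ref{lem:tasks} applies.

This finishes the positions without an owner. It also lists, for each sampled $u$, the set $Q_u\subseteq I_u\times K_u$ of positions that $u$ owns.

\paragraph{Computing the owned positions.}
For each sampled $u$, collect the remaining rows of $A$ indexed by $I_u$ and the remaining columns of $B$ indexed by $K_u$. They have at most $\delta\lambda\sqrt d\le\lambda L$ entries, so this is a join with $\tO(nL)$ results in total.

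Sort the entries of $u$ by middle index and cut them into at most $\lambda$ runs of at most $L$ entries. Move all entries of each middle index to the run that contains its first entry. Since $\delta\le L$, each run now has at most $2L$ entries. Also cut $Q_u$ into $\lceil|Q_u|/L\rceil$ chunks of at most $L$ positions.

Each pair of a run and a chunk of $u$ is a task. It outputs the contribution of the run to each position of the chunk. Each witness of an owned position lies in exactly one run, together with both factors. By \eqref{eq:level}, the number of tasks is at most
\[
\sum_u\lambda\,(|Q_u|/L+1)\le2n+\tO(n).
\]
Each has at most $3L$ inputs and $L$ outputs, so joins list their inputs and Lemma~\ref{lem:tasks} applies again.
\end{proof}

\subsubsection{From clusters to dense products.}

A cluster whose landmark is a column has at most $d$ rows, but it may have many columns. We compress them by hashing, as in output-sensitive sequential algorithms~\cite{pagh,abfk}. If the landmark is a row, we transpose the cluster first.

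\begin{lemma}[folding]\label{lem:fold}
Let $C$ be a cluster of at most $m\le d$ indices whose landmark is a column, over a field or the integers. There is a randomized trial that uses four dense products of shape $d\times m$ by $m\times4d$ and recovers each position of $Q_C$ with probability at least $3/4$. For each recovered position it gives the exact contribution of $C$ and the number of witnesses in $C$. Three of the four products are over the nonnegative integers, with results at most $n^4$.
\end{lemma}
\begin{proof}
Draw $g\colon K\to[4d]$ from a universal hash family. Let $w_{ik}$ be the number of witnesses of $(i,k)$ in $C$, and view columns as integers in $[n]$. For each of the at most $d$ rows $i$ of $Q_C$ and each $z\in[4d]$, compute
\[
y=\sum_{j\in C}A_{ij}\sum_{k:\,g(k)=z}B_{jk},
\qquad
\sigma_t=\sum_{j\in C:\,i\in I_j}\ \sum_{k\in K_j:\,g(k)=z}k^t=\sum_{k:\,g(k)=z}w_{ik}k^t
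\quad(t=0,1,2).
\]
These are four products of the stated shape, and $\sigma_t\le dm\,n^2\le n^4$.

By the equality case of the Cauchy--Schwarz inequality, $\sigma_0>0$ and $\sigma_0\sigma_2=\sigma_1^2$ hold exactly when a unique $k$ has $g(k)=z$ and $w_{ik}>0$. In that case $k=\sigma_1/\sigma_0$, $w_{ik}=\sigma_0$, and $y$ is the contribution of $C$ to $X_{ik}$. Row $i$ has at most $d$ positions in $Q_C$. So a given position shares its hash value with another one in its row with probability at most $1/4$.
\end{proof}

We also need the following known result, which combines \cite{ckklps} with $\omega\le9/4$.

\begin{lemma}[dense multiplication {\cite[Theorem~1]{rect}}]\label{lem:dense}
For every fixed $\eta>0$, $q$ machines can multiply two $q\times q$ matrices over a field in $O(q^{10/9+\eta})$ rounds, if a field element fits in a message. Each machine holds one row of each input and of the output.
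\end{lemma}

\subsubsection{Combining the three classes.}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
As in Step~1, delete the middle indices with $I_j=\emptyset$ or $K_j=\emptyset$. By Observation~\ref{obs:degree}, each of the three classes forms a $d$-sparse product. Let $L=\lceil d^{5/4}\rceil$.

For the small indices, apply Lemma~\ref{lem:small} with $\delta=d^{3/4}$.

For the medium indices let $m=\lceil d^{3/4}\rceil$, and for the large ones let $m=\lceil d^{7/8}\rceil$. In both cases $|N_j|\ge m$. Make each row and column a landmark independently with probability $\min\{1,c\log n/m\}$, for a large constant $c$. With high probability there are $\tO(n/m)$ landmarks, and every $N_j$ in the class contains one. A join tells each $j$ its landmarks. As in Step~1, we form $\tO(n/m)$ clusters of at most $m$ indices.

For the medium clusters, apply Lemma~\ref{lem:tiles} with $\delta=d^{7/8}$. Since $m\delta/L=O(d^{3/8})$, each cluster has $O(m)$ tiles. So there are $\tO(n)$ tiles. By Lemma~\ref{lem:cluster} they have $\tO(nd^2/m)=\tO(nL)$ outputs. We process them as in Lemma~\ref{lem:clustered}.

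For the large clusters, form $\lfloor n/m\rfloor$ disjoint teams of $m$ machines, and give each team $\tO(1)$ clusters. Run $O(\log n)$ independent trials of Lemma~\ref{lem:fold}, so that all positions of all clusters are recovered with high probability. In a trial we broadcast $g$. Table operations then number the rows of each cluster, build the dense factors, and deliver $\tO(d)$ of their entries to each team member.

The three integer products are computed modulo a prime between $n^4$ and $2n^4$. Each dense product splits into $O((d/m)^2)$ square products of size $m$. By Lemma~\ref{lem:dense} with $\eta=1/36$, it takes
\[
O\bigl(d^{1/4}\cdot d^{(7/8)(10/9+\eta)}\bigr)=O(d^{11/9+\eta})=O(d^{5/4})
\]
rounds. The four products use the same layout, so the test of Lemma~\ref{lem:fold} is local. Each machine ends with $\tO(d^2/m)=\tO(L)$ results. We restore the row names by a join and keep one result per cluster and position.

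Finally, sum the contributions of the three classes by position and deliver them as in Step~3.
\end{proof}

\section{Two Further Applications}\label{sec:more}

\subsection{Sequential Multiplication}

Let $\omega(1,s,1)$ be the exponent of multiplying an $N\times N^s$ matrix by an $N^s\times N$ matrix in characteristic zero. We use the recent bound
\begin{equation}\label{eq:rect}
\omega(1,s,1)\le1+s+\frac1{4s}\qquad(s>1/2);
\end{equation}
see \cite[Eq.~(1.1)]{anv} and the references there.

\begin{theorem}\label{thm:ram}
Consider a $d$-sparse product given by $O(nd)$ integer entries of absolute value $n^{O(1)}$. A Las Vegas algorithm on a word RAM with $\Theta(\log n)$-bit words computes it in expected time $O(nd^{(1+\sqrt3)/2+\varepsilon})$ for every fixed $\varepsilon>0$. In particular, $O(nd^{1.367})$ time suffices.
\end{theorem}
\begin{proof}
Let $s=(1+\sqrt3)/4$ and $m=\lceil d^s\rceil$. Make each row and column a landmark independently with probability $1/m$, and form the clusters of Step~1 in $O(nd)$ time. In expectation there are at most $3n/m$ clusters. By the calculation in Lemma~\ref{lem:landmarks}, the unclustered indices have at most $nm^2$ elementary products in expectation. We form these directly.

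For each cluster $C$, repeat the trial of Lemma~\ref{lem:fold} until the witness counts of the distinct recovered positions add up to $\sum_{j\in C}|I_j||K_j|$. This happens exactly when all of $Q_C$ is recovered. Since $|Q_C|\le d^2$, the expected number of trials is $O(\log 2d)$.

A trial takes $O(d^{\omega(1,s,1)+\varepsilon/2})$ time. Here we use a fixed rational bilinear algorithm with its denominators cleared. Its recursion has depth $O(\log 2d)$, so all intermediate integers have $O(\log n)$ bits.

We accumulate all contributions in a hash table. By \eqref{eq:rect}, the expected total time is
\[
O\bigl(nd+nd^{2s}+nd^{1+1/(4s)+\varepsilon}\bigr),
\]
and $2s=1+1/(4s)=(1+\sqrt3)/2$.
\end{proof}

\subsection{Masked Products}

We return to the problem of \cite{gsv}. The input also lists a set $\bar X$ of requested positions, $O(d)$ per machine. We assume $\bar A,\bar B,\bar X\in\US(d)$, but no longer $\bar P\in\US(d)$. The \emph{sparsity graph} $G$ has nodes $I\cup J\cup K$ and edges $\bar A\cup\bar B\cup\bar X$. Its triangles correspond to the elementary products that we need.

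\begin{theorem}\label{thm:mask}
Suppose the machines know a number $D$ such that every node of $G$ has at most $D$ nodes within distance two. Then a randomized algorithm computes the requested entries over any semiring, without support, in $\tO(dD^{1/3}+D)$ rounds with high probability.
\end{theorem}
\begin{proof}
Let $L=4\lceil dD^{1/3}\rceil+D$. Order the nodes by degree, breaking ties by name. The \emph{apex} of a triangle is its largest node. Fix a part $U\in\{I,J,K\}$ and a power of two $\delta<4d$, and call the nodes of $U$ with degree in $(\delta/2,\delta]$ \emph{centers}. All degrees are at most $2d$, so $O(\log 2d)$ such choices cover every apex exactly once. It suffices to process the triangles whose apex is a center.

A \emph{wing} is an edge from a center to a smaller node, its \emph{tip}. There are two kinds of wings, one for each part other than $U$. We use centers as middle indices, and the two kinds of wings as the entries of the two factors.

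\paragraph{Clusters and tiles.}
Make each node a landmark independently with probability $\min\{1,c\log n/\delta\}$. With high probability there are $\tO(n/\delta)$ landmarks, and every center is adjacent to one. Let
\[
m=\min\{\delta,\lceil L^2/\delta^2\rceil\}.
\]
Form $\tO(n/m)$ clusters, each with at most $m$ centers and a common landmark. Since $m\le\delta\le L$, we have $m\delta^2\le2L^2$. By Lemma~\ref{lem:tiles}, each cluster has at most $(\sqrt{2m}+1)^2$ tiles. So there are $\tO(n)$ tiles.

\paragraph{Closing the triangles.}
The tips of a cluster are within distance two of its landmark, and they have degree at most $\delta$. So at most $D\delta$ edges are incident to them. Moreover, $D\delta\le mL$. Indeed, if $m=\delta$, this follows from $D\le L$. Otherwise $mL\ge L^3/\delta^2\ge64d^3D/\delta^2\ge D\delta$.

A \emph{closing edge} of a tile is an edge of $G$ between tips of its two blocks. List the distinct pairs of a block and one of its tips. Join the pairs of the first kind with the edges of $G$ on the tip. Then join the result with the pairs of the second kind, on the cluster and the other endpoint. A tip occurs in at most two blocks of a cluster, so each join has at most $4D\delta$ results per cluster. This lists the closing edges of all tiles with $\tO(nL)$ records.

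Cut the closing edges of each tile into chunks of $L$ edges, the last possibly shorter. A tile together with one chunk is a task. There are $\tO(n)$ tasks, each with at most $3L$ edges. Every triangle whose apex is a center lies in exactly one task, and the tasks contain no other triangles. For each of its edges in $\bar X$, a task outputs the sum of the products of its triangles on that edge. We apply Lemma~\ref{lem:tasks}, sum by position, and deliver the results.
\end{proof}

\section*{AI Methodology}
The algorithms, proofs and text of this paper were produced by an AI system. The proofs have not been formally verified.

\begin{thebibliography}{99}
\small

\bibitem{abfk} A.~Abboud, K.~Bringmann, N.~Fischer, and M.~K\"unnemann. The time complexity of fully sparse matrix multiplication. In \emph{SODA}, 2024.

\bibitem{acim} D.~Aingworth, C.~Chekuri, P.~Indyk, and R.~Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). \emph{SIAM J. Comput.}, 28(4), 1999.

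\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3(1), 1983.

\bibitem{anv} J.~Alman, J.~Nogler, and V.~Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.

\bibitem{ap} R.~R. Amossen and R.~Pagh. Faster join-projects and sparse matrix multiplications. In \emph{ICDT}, 2009.

\bibitem{cdkl} K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and D.~Leitersdorf. Fast approximate shortest paths in the congested clique. \emph{Distributed Computing}, 34, 2021.

\bibitem{ckklps} K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz, and J.~Suomela. Algebraic methods in the congested clique. \emph{Distributed Computing}, 32, 2019.

\bibitem{cps} K.~Censor-Hillel, M.~Parter, and G.~Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. \emph{Distributed Computing}, 33, 2020.

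\bibitem{cohen} E.~Cohen. Structure prediction and computation of sparse matrix products. \emph{J. Comb. Optim.}, 2(4), 1998.

\bibitem{dinh} G.~Dinh, V.~Goyal, R.~Kimmerer, J.~Demmel, and Z.~Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.

\bibitem{gsz} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{gupta22} C.~Gupta, J.~Hirvonen, J.~H. Korhonen, J.~Studen\'y, and J.~Suomela. Sparse matrix multiplication in the low-bandwidth model. In \emph{SPAA}, 2022.

\bibitem{gupta25} C.~Gupta, J.~H. Korhonen, J.~Studen\'y, J.~Suomela, and H.~Vahidi. Low-bandwidth matrix multiplication: Faster algorithms and more general forms of sparsity. 2025. arXiv:2404.15559.

\bibitem{rect} C.~Gupta, J.~Suomela, and H.~Vahidi. Rectangular matrix multiplication in the low-bandwidth model. arXiv:2606.04652.

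\bibitem{gsv} C.~Gupta, J.~Suomela, and H.~Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201.

\bibitem{gustavson} F.~G. Gustavson. Two fast algorithms for sparse matrices: Multiplication and permuted transposition. \emph{ACM Trans. Math. Softw.}, 4(3), 1978.

\bibitem{itt} D.~Irony, S.~Toledo, and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.}, 64(9), 2004.

\bibitem{knuth} D.~E. Knuth. \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}. Addison-Wesley, 2nd edition, 1998.

\bibitem{lw} K.~G. Larsen and R.~Williams. Faster online matrix-vector multiplication. In \emph{SODA}, 2017.

\bibitem{leighton} T.~Leighton. Tight bounds on the complexity of parallel sorting. \emph{IEEE Trans. Comput.}, C-34(4), 1985.

\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

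\bibitem{pagh} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory}, 5(3), 2013.

\bibitem{yz} R.~Yuster and U.~Zwick. Fast sparse matrix multiplication. \emph{ACM Trans. Algorithms}, 1(1), 2005.

\end{thebibliography}

\end{document}
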